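# Estimating the Out-of-Sample Error Distribution of Ridge Regression at the Interpolation Threshold and at Every Real Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the distribution of the prediction error of ridge regression, conditional on the training data, when the dimension $p$ is comparable to the sample size $n$. Generalized and leave-one-out cross-validation (GCV and LOOCV) are known to be consistent when the penalty $\lambda$ exceeds a threshold $\lambda_{\min}\le 0$. This excludes least squares at $p=n$, where both methods fail, and negative penalties that reach into the sample spectrum. We remove the threshold. We modify GCV so that, almost surely, it is consistent in relative Wasserstein distance simultaneously for all real $\lambda$ other than the poles of the ridge path. The case $p=n$, $\lambda=0$ is included. The feature covariance is unknown, no regression model is assumed, and $4+\nu$ moments suffice. On the previously known range, the estimator eventually equals GCV. If the response stays away from linear functions of the features, consistency also holds in Kolmogorov distance, uniformly over bounded penalties and even for discrete data.

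## 1 INTRODUCTION

The distribution of a fitted model's error on a new observation determines its risk under any loss, and it determines how wide a prediction interval must be. Patil, Rinaldo and Tibshirani (2022) showed that, for ridge regression, this whole distribution can be recovered from reweighted training residuals. Suppose $p/n\to\gamma$, and let $r_{\min}$ be a lower bound on the eigenvalues of the feature covariance. Their main theorem says that the empirical distributions of the GCV and LOOCV residuals are consistent, in the sense of weak convergence, for each fixed

$$\lambda>\lambda_{\min}=-(1-\sqrt\gamma)^2r_{\min}.$$

This condition omits $\gamma=1$, $\lambda=0$, the peak of the double descent curve. It also omits every penalty for which $-\lambda$ lies among the sample eigenvalues. At such points a few eigenvalues close to $-\lambda$ can dominate the fit. Deleting one observation can then change the fit by an amount comparable to its norm, so the usual justification for cross-validation is lost. At the peak, both GCV and LOOCV can underestimate the spread of the error by an arbitrarily large factor (Proposition 3).

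We show that the error distribution can nevertheless be estimated at all of these points. In the unstable regime, the fit is concentrated in a narrow spectral window of the sample covariance. We prove that all unit vectors in such a window produce nearly the same Gaussian distribution of predictions, with a variance that can be estimated. It is then enough to know the length of the fit inside the window, which is observed.

### 1.1 Summary of Contributions

- We define an estimator that switches between a trimmed form of GCV and an explicit Gaussian distribution. Away from $\lambda=0$, the switch is governed by the phase of the GCV denominator at a complex penalty.
- We prove that it is consistent in relative 2-Wasserstein distance, uniformly over the entire real ridge path, under the distributional assumptions of Patil et al. (2022). The ratio $p/n$ may equal one or approach one at any speed.
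- We strengthen this to Kolmogorov distance on bounded sets of penalties, without assuming that anything has a density. This gives prediction intervals with asymptotically exact conditional coverage, also at $p=n$, $\lambda=0$.
- We deduce that unmodified GCV and LOOCV are uniformly consistent on all penalties separated from the poles. This contains the range $\lambda>\lambda_{\min}$.

### 1.2 Related Work

The closest result is that of Patil et al. (2022). Patil and LeJeune (2024) extend it to sketched ridge ensembles and a wider class of functionals, again above a lower threshold on $\lambda$. Steinberger and Leeb (2023) and Amann et al. (2023) study leave-one-out residual distributions for general algorithms under stability conditions. The poor coverage of leave-one-out intervals for least squares near $p=n$ was observed by Barber et al. (2021).

For squared error, uniform consistency of cross-validation was proved by Hastie et al. (2022) and Patil et al. (2021), and for GCV in misspecified models by Shinkyu (2026). Stark and Dörnemann (2026) obtain the rate $n^{-1/2}$ on compact sets of positive penalties. Misiakiewicz and Saeed (2024) give dimension-free bounds that reach $\lambda=0$ when the tail of the spectrum supplies regularization. To our knowledge, no earlier result estimates even the conditional mean squared error consistently, with general unknown covariance, at $p=n$, $\lambda=0$ or inside the spectrum.

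The variance in our Gaussian estimate is the eigenvector overlap of Ledoit and Péché (2011). Lin and Pan (2024) study such overlaps for individual eigenvectors, and Cipolloni et al. (2021) prove the corresponding statement for Wigner matrices. We need the formula for all linear combinations of the eigenvectors in a window, because the combination that occurs depends on the data. We obtain it from the comparison theorems of Bandeira et al. (2023) and Brailovskaya and van Handel (2024). We also use the linearization idea of Haagerup and Thorbjørnsen (2005) and a Fock space factorization of the kind used by Lehner (1999). Our anti-concentration argument follows the pattern of Rudelson and Vershynin (2008), in which a small net of structured vectors is combined with a small-ball bound.

## 2 PRELIMINARIES

The data are i.i.d. pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, collected in $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$. From now on $\gamma=p/n$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

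### 2.1 Ridge Regression

Let $\widehat\Sigma=X^\top X/n$, and let $\mu_1,\mu_2,\dots$ be its nonzero eigenvalues, with multiplicity. The ridge estimator is

$$\widehat\beta_\lambda=(\widehat\Sigma+\lambda I)^\dagger X^\top y/n .$$

We call the points $-\mu_k$ the *poles*, and write $\mathcal R$ for the real line with these finitely many points removed. The set $\mathcal R$ always contains $0$, where $\widehat\beta_0$ is the minimum-norm least squares solution. For $\lambda\in\mathcal R$,

$$(\widehat\Sigma+\lambda I)\widehat\beta_\lambda=X^\top y/n.\tag{1}$$

### 2.2 Out-of-Sample Error

For an independent pair $(x_0,y_0)$, the target is

$$P_\lambda=\mathcal L\big(y_0-x_0^\top\widehat\beta_\lambda\mid X,y\big),$$

with distribution function $F_\lambda$. Its spread is unbounded along the path. We therefore measure the 2-Wasserstein distance $W_2$ relative to

$$N_\lambda=1+\|\widehat\beta_\lambda\|.$$

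### 2.3 Cross-Validation

Let $L_\lambda=X(\widehat\Sigma+\lambda I)^\dagger X^\top/n$ and $r_\lambda=y-X\widehat\beta_\lambda$. For complex $\omega$, put

$$\widehat d(\omega)=1-\frac1n\sum_k\frac{\mu_k}{\mu_k-\omega},$$

so that $\widehat d(-\lambda)=1-\operatorname{tr}(L_\lambda)/n$. The estimators $\widehat P^{\rm gcv}_\lambda$ and $\widehat P^{\rm loo}_\lambda$ of Patil et al. (2022) are the empirical distributions of

$$\frac{r_{\lambda,i}}{\widehat d(-\lambda)}\qquad\text{and}\qquad\frac{r_{\lambda,i}}{1-[L_\lambda]_{ii}},\qquad i=1,\dots,n.$$

If $X$ has rank $n$, these equal $[Gy]_i/(\operatorname{tr}G/n)$ and $[Gy]_i/G_{ii}$, where $G=(XX^\top/n+\lambda I)^{-1}$. The latter forms then define the estimators at $\lambda=0$.

### 2.4 Proposed Estimator

Set

$$\theta=1/\log n,\qquad \eta=\exp(-\sqrt{\log n}).$$

Each $\lambda\in\mathcal R$ falls into one of three cases.

- **Peak case:** $|\lambda|<\theta^5$ and $|1-\gamma|\le\theta$. Here set $\omega_\lambda=-\theta$ and $\delta=\theta^{1/4}$.
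- **Bulk case:** $|\lambda|\ge\theta^5$ and $|\operatorname{Im}\widehat d(\omega_\lambda)|>\theta|\widehat d(\omega_\lambda)|$, where $\omega_\lambda=-\lambda+i\eta$. Here set $\delta=\eta^{1/4}$.
- **Thin case:** all other $\lambda$.

In the peak and bulk cases, let $\Pi_\lambda$ project onto the eigenspaces of $\widehat\Sigma$ with eigenvalue in $[-\lambda-\delta,-\lambda+\delta]$, and define

$$\widehat P_\lambda=\mathcal N\bigg(0,\ \frac{|\omega_\lambda|}{|\widehat d(\omega_\lambda)|^2}\,\|\Pi_\lambda\widehat\beta_\lambda\|^2\bigg).\tag{2}$$

In the thin case, let $\widehat P_\lambda$ be the empirical distribution of the $r_{\lambda,i}/\widehat d_{\rm tr}(\lambda)$, where

$$\widehat d_{\rm tr}(\lambda)=1-\frac1n\sum_{k:\,|\mu_k+\lambda|>\eta}\frac{\mu_k}{\mu_k+\lambda}.\tag{3}$$

When no term is trimmed, this means $\widehat P_\lambda=\widehat P^{\rm gcv}_\lambda$, including the convention at $\lambda=0$. Any other zero denominator may be handled arbitrarily, since almost surely none occurs for large $n$. We write $\widehat F_\lambda$ for the distribution function of $\widehat P_\lambda$. One singular value decomposition of $X$ gives the estimator for all $\lambda$.

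## 3 DISTRIBUTION ESTIMATION

Throughout, $n\to\infty$ and $\gamma=p/n$ stays in a compact subset of $(0,\infty)$. The constant $\nu>0$ is arbitrary.

**Assumption 1** (Features). We have $x_i=\Sigma^{1/2}z_i$, where $\Sigma$ is deterministic with eigenvalues in a fixed interval $[r_{\min},r_{\max}]\subset(0,\infty)$. The $z_{ij}$ come from an infinite array of i.i.d. variables with mean zero, variance one and a finite moment of order $4+\nu$.

**Assumption 2** (Response). The moment $\mathbb E|y_0|^{4+\nu}$ is bounded uniformly in $n$.

These are the assumptions of Patil et al. (2022), except that $y_0$ need not be centered. The single array is the usual convention for almost sure statements about extreme eigenvalues. If the law of $z_{ij}$ varies with $n$ and has bounded moments of order $4+\nu$, our proofs give convergence in probability.

Define $\beta_*=\Sigma^{-1}\mathbb E[x_0y_0]$ and $\sigma^2=\mathbb E(y_0-x_0^\top\beta_*)^2$. Both $\|\beta_*\|$ and $\sigma$ are bounded. Some conclusions use one more condition.

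**Assumption 3** (Nondegeneracy). The quantity $\sigma^2$ is bounded away from zero.

Either noise or nonlinearity suffices for this.

**Theorem 1** (Distribution estimation at every penalty). *Under Assumptions 1 and 2, almost surely,*

$$\sup_{\lambda\in\mathcal R}\frac{W_2(\widehat P_\lambda,P_\lambda)}{N_\lambda}\to0.\tag{4}$$

*If Assumption 3 also holds, then for every $\bar\lambda<\infty$, almost surely,*

$$\sup_{\lambda\in\mathcal R,\ |\lambda|\le\bar\lambda}\ \sup_{t\in\mathbb R}\ |\widehat F_\lambda(t)-F_\lambda(t)|\to0.\tag{5}$$

The mean squared prediction error is $\sigma^2+\|\Sigma^{1/2}(\widehat\beta_\lambda-\beta_*)\|^2$. Under Assumption 3 it is comparable to $N_\lambda^2$, so (4) is a bound on relative error. Because both statements are uniform, $\lambda$ may depend on the training data in any way.

The earlier theorem is recovered in a uniform form.

**Corollary 2** (Unmodified cross-validation). *Fix $g>0$, and let $\mathcal R_g$ be the set of penalties at distance at least $g$ from all poles. Under Assumptions 1 and 2, almost surely, $\widehat P_\lambda=\widehat P^{\rm gcv}_\lambda$ throughout $\mathcal R_g$ for all large $n$, and*

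$$\sup_{\lambda\in\mathcal R_g}\big\{W_2(\widehat P^{\rm gcv}_\lambda,P_\lambda)+W_2(\widehat P^{\rm loo}_\lambda,P_\lambda)\big\}\to0 .$$

*If $p/n$ converges, then $\mathcal R_g$ eventually contains $[\lambda_{\min}+2g,\infty)$.*

Some modification is needed to go further. The GCV denominator vanishes between any two consecutive poles, so GCV cannot satisfy (4). Both methods also fail at the fixed penalty $\lambda=0$.

**Proposition 3** (Failure at the peak). *Let $p=n$, and let all entries of $X$ and $y$ be independent standard Gaussians. For every $\epsilon>0$, with probability bounded away from zero as $n\to\infty$, there is an interval that has mass at least $0.9$ under both $\widehat P^{\rm gcv}_0$ and $\widehat P^{\rm loo}_0$, but mass at most $\epsilon$ under $P_0$.*

**Proof overview.** In the thin case we hold out a block of observations. We show that $\widehat\beta_\lambda$ is close to an ellipsoid determined by the other observations. The phase condition makes this ellipsoid small enough for a uniform law of large numbers on the block.

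In the bulk and peak cases we show that $-x_0^\top\Pi_\lambda\widehat\beta_\lambda$ accounts for the whole error up to $o(N_\lambda)$. Lemma 9 then identifies the law of $x_0^\top v$ for all $v$ in the range of $\Pi_\lambda$ at once. For (5), we show that the coefficient vectors whose error law nearly has an atom form a small set, and that the ridge path avoids this set.

## 4 FUNCTIONAL ESTIMATION

Theorem 1 carries over to plug-in estimates of linear functionals.

**Theorem 4** (Linear functional estimation). *Suppose Assumptions 1 and 2 hold. Let $t$ be continuous with $|t(u)|\le C(1+u^2)$. For every $\bar N<\infty$, almost surely,*

$$\sup_{\lambda\in\mathcal R,\ N_\lambda\le\bar N}\Big|\int t\,d\widehat P_\lambda-\int t\,dP_\lambda\Big|\to0.$$

*If Assumption 3 also holds, then for every $q\in(0,2]$, almost surely,*

$$\sup_{\lambda\in\mathcal R}\bigg|\frac{\int|u|^q\,d\widehat P_\lambda(u)}{\int|u|^q\,dP_\lambda(u)}-1\bigg|\to0.\tag{6}$$

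By Corollary 2, the first statement also holds for GCV and LOOCV on $\mathcal R_g$. Thus the differentiability and Lipschitz conditions in the uniform results of Patil et al. (2022) can be dropped.

## 5 OTHER APPLICATIONS

### 5.1 Prediction Intervals

Let $\widehat Q_\lambda(\alpha)=\inf\{t:\widehat F_\lambda(t)\ge\alpha\}$.

**Corollary 5** (Conditional coverage). *Under Assumptions 1–3, almost surely,*

$$\mathbb P\Big(y_0-x_0^\top\widehat\beta_\lambda\in\big[\widehat Q_\lambda(\alpha_1),\widehat Q_\lambda(\alpha_2)\big]\,\Big|\,X,y\Big)-(\alpha_2-\alpha_1)\to0,$$

*uniformly over $0<\alpha_1<\alpha_2<1$ and over $\lambda\in\mathcal R$ in any fixed bounded set.*

### 5.2 Regularization Tuning

Under Assumptions 1–3, (6) shows that minimizing the estimated squared or absolute error over any subset of $\mathcal R$ gives a risk within a factor $1+o(1)$ of the best on that subset. The search need not be confined by $\lambda_{\min}$, which depends on the unknown covariance.

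## 6 DISCUSSION

The threshold $\lambda_{\min}$ is not a limit on what can be learned about the prediction error. When the fit is unstable, its error scale can remain random in the limit, but the fitted coefficients reveal that scale.

The results are asymptotic. We have chosen $\theta$ and $\eta$ to simplify the proofs, and we give neither a rate nor a finite-sample calibration. The proof at the peak uses the bounded condition number of $\Sigma$. We leave open how far that assumption can be relaxed, and whether an analogue holds for kernel ridge regression.

---

# Supplementary Material

Appendix A proves four auxiliary lemmas. Appendices B and C prove the two parts of Theorem 1, and Appendix D proves the other results. Appendix E states the results quoted from the literature.

The letters $C,c$ denote positive constants that depend only on the constants in the assumptions and may change between occurrences. All statements are for large $n$. A quantity is *negligible* if it is $O(n^{-c})$. For every fixed $k$, negligible quantities are $o(\eta^k)$, and $\eta=o(\theta^k)$.

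## A AUXILIARY LEMMAS

### A.1 Conventions

Write $Y=X/\sqrt n$ and $\|A\|_\circ=\|A\|_F/\sqrt n$. For $B\subseteq\{1,\dots,n\}$, the symbols $Y_B,X_B,y_B$ denote the rows indexed by $B$. Call $\omega$ *admissible* if $\operatorname{Im}\omega\ge0$, $|\omega|\le2/\theta$ and $\operatorname{dist}(\omega,[0,\infty))\ge\eta$. For such $\omega$, the matrices

$$G=(YY^\top-\omega)^{-1},\qquad R=(Y^\top Y-\omega)^{-1},\qquad R_B=(Y^\top Y-Y_B^\top Y_B-\omega)^{-1}$$

have norm at most $1/\eta$. Also $\widehat d(\omega)=-\omega\operatorname{tr}G/n$.

**Truncation.** Let $c_0=\nu/(16+4\nu)$, and let $\Omega_n$ be the event that all entries of $Z=(z_{ij})_{i\le n,j\le p}$ are at most $n^{1/2-c_0}$ in absolute value. We have $(4+\nu)(1/2-c_0)=2+\nu/4$. A union bound over each dyadic range of $n$ and the Borel–Cantelli lemma show that $\Omega_n$ holds eventually, almost surely.

Let $\widetilde Z$ be obtained by truncating the entries at this level and then standardizing them. Truncation changes the mean and variance by $O(1/n)$. Hence

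$$\|Z-\widetilde Z\|/\sqrt n\le Cn^{-c_0}\quad\text{on }\Omega_n.\tag{7}$$

**Probabilities.** An event holds *with high probability* (w.h.p.) if the probability that it fails while $\Omega_n$ holds is $O(n^{-1-c})$. It holds *with overwhelming probability* (w.o.p.) if that probability is $O(n^{-k})$ for every $k$. Our bounds are uniform in their parameters. We may therefore intersect $\eta^{-C}$ events of the first kind and polynomially many of the second, and the intersection holds eventually, almost surely.

**Averages.** The Marcinkiewicz–Zygmund inequality gives $\|x_0^\top b\|_{L^{4+\nu}}\le C\|b\|$. Let $|B|\ge\eta^Cn$, and let $f_j(x,y)=w_jy-x^\top b_j$, $j=1,2$, have coefficients independent of the observations in $B$. The same inequality with exponent $2+\nu/2$, followed by Markov's inequality, shows that w.h.p.

$$\Big|\frac1{|B|}\sum_{i\in B}(f_1f_2)(x_i,y_i)-\mathbb E_0[f_1f_2]\Big|\le n^{-c}\prod_{j=1,2}(|w_j|+\|b_j\|).\tag{8}$$

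Here $\mathbb E_0$ integrates over $(x_0,y_0)$ only. In particular, $\|y\|^2/n-\mathbb Ey_0^2$ and $\|y-X\beta_*\|^2/n-\sigma^2$ are negligible w.h.p.

### A.2 The Free Model

Fix $B$. Let $\ell_{ij}$, for $i\in B$ and $j\le p$, be the creation operators on a full Fock space. They satisfy $\ell_{ij}^*\ell_{i'j'}=\delta_{ii'}\delta_{jj'}$, and each $\ell_{ij}^*$ kills the vacuum vector. The operators $\ell_{ij}+\ell^*_{ij}$ form a free semicircular family in the vacuum state.

Substituting them for the $z_{ij}$ turns $Y_B$ into $\mathbf Y=U+V^*$, where

$$U=\frac1{\sqrt n}\sum_{i,j}e_ie_j^\top\Sigma^{1/2}\otimes\ell_{ij},\qquad V=\frac1{\sqrt n}\sum_{i,j}\Sigma^{1/2}e_je_i^\top\otimes\ell_{ij}.$$

We identify a matrix $A$ with $A\otimes1$. Direct multiplication gives

$$U^*A_1U=\frac{\operatorname{tr}A_1}n\,\Sigma,\qquad V^*A_2V=\frac{\operatorname{tr}(\Sigma A_2)}n\,I.\tag{9}$$

Set

$$H_B=\begin{pmatrix}0&Y_B\\Y_B^\top&0\end{pmatrix},\qquad \Gamma=\begin{pmatrix}0&U\\V&0\end{pmatrix},\qquad\mathbf H=\Gamma+\Gamma^*.$$

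We write $H$ for $H_B$ when $B=\{1,\dots,n\}$. By (9), $\|\Gamma\|\le C$, and for block-diagonal matrices

$$\Gamma^*(A_1\oplus A_2)\Gamma=\mathcal S(A_1\oplus A_2):=\frac{\operatorname{tr}(\Sigma A_2)}nI\ \oplus\ \frac{\operatorname{tr}A_1}n\Sigma.\tag{10}$$

**Lemma 6** (Transfer). *Let $A,A',T$ be deterministic real matrices of dimensions $O(n)$, with $A,A'$ symmetric, and let $s\in\mathbb R$. Suppose their norms and $|s|$ are at most $\eta^{-C}$. Then w.o.p. every eigenvalue of*

$$Q=A+T^\top(H_B-s)A'(H_B-s)T$$

*is within a negligible distance of the spectrum of the operator $\mathbf Q$ obtained by replacing $H_B$ with $\mathbf H$.*

*Proof.* Write $A'=|A'|^{1/2}J|A'|^{1/2}$ with $J$ symmetric and orthogonal, and put $F=|A'|^{1/2}(H_B-s)T$. For real $x$,

$$\mathcal X(x):=\begin{pmatrix}A-x&F^\top\\F&-J\end{pmatrix}=\begin{pmatrix}I&-F^\top J\\0&I\end{pmatrix}\begin{pmatrix}Q-x&0\\0&-J\end{pmatrix}\begin{pmatrix}I&0\\-JF&I\end{pmatrix}.$$

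So $\mathcal X(x)$ is singular when $x$ is an eigenvalue of $Q$. In the free model, the same factorization gives

$$\|\mathcal X_{\rm free}(x)^{-1}\|\le\eta^{-C}\max\{1,\operatorname{dist}(x,\operatorname{sp}\mathbf Q)^{-1}\}.\tag{11}$$

The matrix $\mathcal X(x)$ is affine in $Z$. With $\widetilde Z$ in place of $Z$, the parameters of Lemma 11 satisfy $\bar\sigma\le\eta^{-C}$, $\bar v\le\eta^{-C}n^{-1/2}$ and $\bar R\le\eta^{-C}n^{-c_0}$.

Apply Lemma 11(a) with $t=\log^2n$ at all $x\in n^{-1}\mathbb Z\cap[-n^3,n^3]$, and use (7). On $\Omega_n$ we have $\|Q\|\le n^3$. Thus, w.o.p., if $x'$ is the grid point nearest to an eigenvalue of $Q$, then $\mathcal X_{\rm free}(x')$ has a negligible spectral value. By (11), $\operatorname{dist}(x',\operatorname{sp}\mathbf Q)$ is negligible. ∎

By conditioning, the lemma also applies to matrices that depend on the observations outside $B$. The same is true of the next one.

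**Lemma 7** (Norm bounds). *Let $|B|\le2\varepsilon n$. Let $A$ be complex symmetric and $T$ real, both deterministic, with dimensions $O(n)$ and norms at most $\eta^{-C}$. The following hold w.o.p., up to negligible additive errors.*

*(a) $\|Y\|\le C$, and the $\min(n,p)$ largest eigenvalues of $\widehat\Sigma$ are at least $r_{\min}(1-\sqrt\gamma)^2$.*

*(b) $\|Y_BAY_B^\top-n^{-1}\operatorname{tr}(\Sigma A)I\|\le C(\sqrt\varepsilon\|A\|_\circ+\varepsilon\|A\|)$.*

*(c) $\|T^\top(Y_B^\top Y_B-n^{-1}|B|\,\Sigma)T\|\le C(\sqrt\varepsilon\|T\|\|T\|_\circ+\|T\|_\circ^2)$.*

*Proof.* By Lemma 6 it suffices to check the free model.

For (a), comparison of singular values reduces the claim to $\Sigma=I$. With $B=\{1,\dots,n\}$, both $U$ and $V/\sqrt\gamma$ are then isometries. So $\|\mathbf Y\|\le1+\sqrt\gamma$, $\|\mathbf Y\xi\|\ge(1-\sqrt\gamma)\|\xi\|$ and $\|\mathbf Y^*\xi\|\ge(\sqrt\gamma-1)\|\xi\|$.

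For (b), treat the real and imaginary parts of $A$ separately. By (9),

$$\mathbf YA\mathbf Y^*-n^{-1}\operatorname{tr}(\Sigma A)I=UAV+V^*AU^*+UAU^*,$$

with $\|U\|\le C\sqrt\varepsilon$ and $\|AV\|\le C\|A\|_\circ$.

For (c), use $\mathbf Y^*\mathbf Y-n^{-1}|B|\Sigma=VU+U^*V^*+VV^*$ and $\|T^\top V\|\le C\|T\|_\circ$. ∎

### A.3 Deterministic Equivalents

Let $m=m(\omega)$ be the Stieltjes transform in Lemma 12(a). It solves

$$1/m=-\omega+n^{-1}\operatorname{tr}\big(\Sigma(I+m\Sigma)^{-1}\big).\tag{12}$$

Put $d=d(\omega)=-\omega m$. Multiplying (12) by $m$ gives

$$d=1-\gamma+n^{-1}\operatorname{tr}(I+m\Sigma)^{-1}.\tag{13}$$

If $|m|\le1/(2r_{\max})$, then (12) gives $1/|m|\le|\omega|+C$. If $|m|\ge2/r_{\min}$, it gives $|\omega|\le C/|m|$. Hence

$$c/(1+|\omega|)\le|m|\le C(1+1/|\omega|).\tag{14}$$

Suppose $|1-\gamma|\le\theta\le x\le1$. At $\omega=-x$ we have $m\ge c$, so (13) gives $c/m-x\le xm\le C/m+x$. Therefore

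$$m(-x)\asymp x^{-1/2},\qquad d(-x)\asymp x^{1/2}.\tag{15}$$

For admissible $\omega$, let $\zeta=s+i\tau$ be its square root with $s\ge0$ and $\tau>0$. Then $\tau\ge\eta^2$. Define

$$M=M_1I_n\oplus M_2,\qquad M_1=\zeta m,\qquad M_2=-\zeta^{-1}(I+m\Sigma)^{-1}.$$

We have $\operatorname{Im}M_1>0$, because $2\zeta/(\mu-\zeta^2)=(\sqrt\mu-\zeta)^{-1}+(-\sqrt\mu-\zeta)^{-1}$ for $\mu\ge0$. It follows that $\operatorname{Im}M_2\succ0$.

With $B=\{1,\dots,n\}$ in (10), equation (12) reads $-M^{-1}=\zeta+\mathcal S(M)$. Put $D=-\operatorname{Im}(M^{-1})=D_1I_n\oplus D_2$. The matrices $M,M^*,D$ commute, and $\operatorname{Im}M=MDM^*$. Hence

$$D=\tau+\mathcal S(MDM^*)\succeq\tau,\qquad \mathbf H-\zeta=(1+\Gamma^*M)(M^{-1}+\Gamma).\tag{16}$$

In particular $\|M\|\le1/\tau$. The factorization also holds with $(\bar\zeta,M^*)$ in place of $(\zeta,M)$.

We also need a block version of the leave-one-out identity. Suppose $(\widehat\Sigma+\lambda)\beta=X^\top y/n$ for some $\lambda\in\mathbb C$, and let $r=y-X\beta$. Define

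$$b_B^0=R_B(X^\top y-X_B^\top y_B)/n,\qquad b_B=b_B^0-(\omega+\lambda)R_B\beta.$$

The vector $b_B^0$ depends only on the observations outside $B$. Rearranging the equation for $\beta$ gives

$$\beta-b_B=R_BY_B^\top r_B/\sqrt n,\qquad y_B-X_Bb_B=(I+Y_BR_BY_B^\top)r_B.\tag{17}$$

**Lemma 8** (Resolvent approximations). *For admissible $\omega$, w.h.p., the differences $\widehat d(\omega)-d$ and $1+n^{-1}\operatorname{tr}(\Sigma R)-1/d$ are negligible, and*

$$\Big|\frac{y^\top Gy}n-m\big\{\sigma^2+\beta_*^\top\Sigma(I+m\Sigma)^{-1}\beta_*\big\}\Big|\le\eta.\tag{18}$$

*Proof.* By (10) and (16), $M\Gamma$ and $M^*\Gamma$ are strict contractions for the norm $\|D^{1/2}\cdot\|$. So

$$(\mathbf H-\zeta)^{-1}=(1+M\Gamma)^{-1}M(1+\Gamma^*M)^{-1},$$

with both inverses given by Neumann series. Since $\Gamma^*$ kills the vacuum, the vacuum expectation of this resolvent is $M$.

By Lemma 11(b), with $\widetilde Z$ in place of $Z$, the norm $\|\mathbb E(H-\zeta)^{-1}-M\|$ is negligible. The diagonal blocks of $(H-\zeta)^{-1}$ are $\zeta G$ and $\zeta R$. Replacing one row changes $G$ and $R$ by matrices of rank at most two. So McDiarmid's inequality shows that $n^{-1}\operatorname{tr}G$ and $n^{-1}\operatorname{tr}(\Sigma R)$ are negligibly far from their means, w.o.p. The first two claims now follow from (7) and (12).

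For (18), let $\varepsilon=\eta^k$ for a large constant $k$, and partition the sample into blocks with $\varepsilon n\le|B|\le2\varepsilon n$. Write $\approx$ for equality up to $\sqrt\varepsilon\,\eta^{-C}$, where $C$ does not depend on $k$. The matrix $R_B-R$ has rank at most $|B|$. So Lemma 7(b) gives $I+Y_BR_BY_B^\top\approx d^{-1}I$.

Apply (17) with $\lambda=-\omega$ and $\beta=X^\top\alpha/n$, where $\alpha=Gy$. Then $r=-\omega\alpha$, and

$$\|\alpha_B-m(y_B-X_Bb_B^0)\|\le\sqrt\varepsilon\,\eta^{-C}\|\alpha_B\|,\qquad\|\beta-b_B^0\|\le\eta^{-C}\|\alpha_B\|/\sqrt n.$$

Since $\|\alpha\|\le C\sqrt n/\eta$, the Cauchy–Schwarz inequality gives $\sum_B(|B|/n)\|\beta-b_B^0\|\approx0$.

Let $b=m\Sigma(I+m\Sigma)^{-1}\beta_*$. This vector is deterministic, has norm at most $\eta^{-C}$, and satisfies $m\Sigma(\beta_*-b)=b$. Using (8) on each block,

$$\frac{y^\top Gy}n-b^\top\beta=\frac{(y-Xb)^\top\alpha}n\approx\sum_B\frac{|B|}n\,m\big\{\sigma^2+(\beta_*-b)^\top\Sigma(\beta_*-b^0_B)\big\}\approx m\sigma^2+b^\top(\beta_*-\beta).$$

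Cancel $b^\top\beta$ and take $k$ large. ∎

### A.4 Vectors in a Spectral Window

The next lemma takes the place of stability in our argument.

**Lemma 9** (Uniform overlap formula). *Let $\omega$ be admissible, and let $K\ge1$ bound $\|M\|$, $\|M^{-1}\|$, $\|D^{-1}\|$ and $|1-\gamma|/|\omega|$. Fix $\rho\in[\tau,1]$ and a unit vector $w\in\mathbb R^p$. Then, w.o.p., every $\xi=(u,v)\in\mathbb R^n\times\mathbb R^p$ with $\|(H-s)\xi\|\le\rho\|\xi\|$ satisfies*

$$\Big|v^\top\Sigma v-\frac{|\omega|}{|d|^2}\|v\|^2\Big|+(w^\top v)^2\le CK^C\rho^{1/8}\|\xi\|^2.$$

*Proof.* In this proof, $O(\cdot)$ and $\lesssim$ hide factors $CK^C$. Inner products are conjugate-linear in the first argument. For a deterministic real symmetric $p\times p$ matrix $A$ with $\|A\|\le1$, put

$$c_A=\frac{\operatorname{tr}(\Sigma|M_2|^2A)}{\operatorname{tr}(\Sigma|M_2|^2)},\qquad A_\circ=0\oplus(A-c_AI).$$

Then $\|A_\circ\|\le2$ and $\mathcal S(MA_\circ M^*)=\mathcal S(M^*A_\circ M)=0$.

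*Step 1: decomposition in the free model.* Let $h=\sqrt{2\rho}$, and let $\xi$ be a unit vector with $\|(\mathbf H-s)\xi\|\le h$. Write $M_+=M$ and $M_-=M^*$, and define

$$\psi_\pm=D^{-1}(M_\pm^{-1}+\Gamma)\xi.$$

Then $\|\psi_\pm\|\lesssim1$ and $\psi_--\psi_+=2i\xi$. The factorization in (16) gives $\|(1+\Gamma^*M_\pm)D\psi_\pm\|\le h+\tau\le2h$. Expanding the square and using $\mathcal S(MDM^*)\preceq D$,

$$\|D^{1/2}(\psi_\pm+M_\pm^*\Gamma\psi_\pm)\|^2\le2\operatorname{Re}\langle\psi_\pm,(1+\Gamma^*M_\pm)D\psi_\pm\rangle\lesssim h.$$

So $\psi_\pm=-M_\pm^*\Gamma\psi_\pm+O(\sqrt h)$. By (10), for block-diagonal $T$ with $\|T\|\le C$ and signs $a,b$,

$$\langle\psi_a,T\psi_b\rangle=\langle\psi_a,\mathcal S(M_aTM_b^*)\psi_b\rangle+O(\sqrt h).\tag{19}$$

In particular, $\langle\psi_\pm,A_\circ\psi_\pm\rangle=O(\sqrt h)$.

*Step 2: the cross term.* Let

$$x=\langle\psi_+,(I\oplus0)\psi_-\rangle,\qquad\Phi=M_1\Sigma M_2,\qquad\kappa=\|\operatorname{Im}\Phi\|_\circ.$$

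The matrix $\Phi$ is a function of $\Sigma$. By (16), $D_2\succeq|M_1|^2D_1\Sigma$ and $D_1\ge n^{-1}\operatorname{tr}(\Sigma|M_2|^2D_2)$. Together these give $n^{-1}\operatorname{tr}|\Phi|^2\le1$. Hence

$$|1-n^{-1}\operatorname{tr}\Phi^2|\ge n^{-1}\operatorname{Re}\operatorname{tr}(|\Phi|^2-\Phi^2)=2\kappa^2.$$

Apply (19) with $T=I\oplus0$ and then with $T=0\oplus\Sigma$. This gives $x=(n^{-1}\operatorname{tr}\Phi^2)x+O(\sqrt h)$, so $\kappa^2|x|\lesssim\sqrt h$. As $|x|\lesssim1$, we obtain $\kappa|x|\lesssim h^{1/4}$.

With $T=A_\circ$, (19) gives $\langle\psi_+,A_\circ\psi_-\rangle=\alpha x+O(\sqrt h)$, where $\alpha=n^{-1}\operatorname{tr}(\Sigma M_2^2(A-c_AI))$. By the definition of $c_A$,

$$M_1^2\alpha=n^{-1}\operatorname{tr}\big(\Sigma^{-1}(\Phi^2-|\Phi|^2)(A-c_AI)\big).$$

Since $\Phi^2-|\Phi|^2=2i\Phi\operatorname{Im}\Phi$, we have $|\alpha|\lesssim\kappa$. Combining the four terms of $\langle\xi,A_\circ\xi\rangle$,

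$$|\langle\xi,A_\circ\xi\rangle|\lesssim h^{1/4}\lesssim\rho^{1/8}.$$

*Step 3: transfer.* If a unit vector has $\|(\mathbf H-s)\xi\|>h$, then $\rho^{-1}\|(\mathbf H-s)\xi\|^2>2\ge\|A_\circ\|$. Together with Step 2, this shows

$$\pm A_\circ-\rho^{-1}(\mathbf H-s)^2\preceq CK^C\rho^{1/8}.$$

By Lemma 6 the same holds w.o.p. with $H$ in place of $\mathbf H$. For $\xi=(u,v)$ as in the statement, it follows that

$$\big|v^\top Av-c_A\|v\|^2\big|\lesssim\rho^{1/8}\|\xi\|^2.$$

*Step 4: the constants.* For $A=ww^\top$ we have $c_A\lesssim1/p$, which gives the bound on $(w^\top v)^2$.

For $A=\Sigma/r_{\max}$ we have $r_{\max}c_A=t_2/t_1$, where $t_j=n^{-1}\operatorname{tr}(\Sigma^j|M_2|^2)$. The first identity in (16) gives

$$D_1=\tau+\tau t_1+|M_1|^2D_1t_2,$$

so $t_2=|M_1|^{-2}+O(\tau)$. Equation (13) says $n^{-1}\operatorname{tr}M_2=M_1+(1-\gamma)/\zeta$. Its imaginary part is

$$\tau t_0+t_1\operatorname{Im}M_1=\operatorname{Im}M_1-(1-\gamma)\tau/|\omega|.$$

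Since $\operatorname{Im}M_1=|M_1|^2D_1\ge K^{-3}$, we get $t_1=1+O(\tau)$. Finally $t_2/t_1\le r_{\max}$, so

$$t_2/t_1=t_2+O(\tau)=|M_1|^{-2}+O(\tau)=|\omega|/|d|^2+O(\tau).\qquad∎$$

## B PROOF OF THEOREM 1: WASSERSTEIN DISTANCE

We apply Appendix A at $\omega=-\theta$, at $\omega=-C_0\theta$ for a constant $C_0$ chosen below, and on the grid

$$\{E+i\eta:\ E\in\eta^4\mathbb Z,\ |E|\le1+1/\theta\}.$$

The grid has at most $\eta^{-C}$ points, and each comes with a deterministic partition into at most $\eta^{-C}$ blocks. So all the events used below hold simultaneously, eventually and almost surely. All $o(\cdot)$ terms are uniform in $\lambda$.

For $\theta^5\le|\lambda|\le1/\theta$, let $\omega$ be the grid point nearest to $\omega_\lambda=-\lambda+i\eta$, and write $d=d(\omega)$. On the line $\operatorname{Im}\omega=\eta$ we have $|\widehat d\,'|\le C/\eta^2$. Lemma 8 and (14) therefore give

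$$|\omega+\lambda|\le2\eta,\qquad|\widehat d(\omega_\lambda)-d|\le\eta,\qquad c\theta^5\le|d|\le C/\theta.\tag{20}$$

If such a $\lambda$ is at distance at least $\theta^5$ from all poles, then $|\operatorname{Im}\widehat d(\omega_\lambda)|\le C\eta\theta^{-10}$. It is then in the thin case, and no term of (3) is trimmed.

We abbreviate $\widehat\beta=\widehat\beta_\lambda$, $r=r_\lambda$, $N=N_\lambda$ and $\Pi=\Pi_\lambda$.

### B.1 The Thin Case with $\theta^5\le|\lambda|\le1/\theta$

For real $x$,

$$\Big|\frac{\mathbb 1\{|x|>\eta\}}x-\frac x{x^2+\eta^2}\Big|\le\frac\eta{x^2+\eta^2},$$

where the first term is zero for $|x|\le\eta$. Hence $|\widehat d_{\rm tr}(\lambda)-\widehat d(\omega_\lambda)|\le2|\operatorname{Im}\widehat d(\omega_\lambda)|$. Put $a=1/d$. By (20) and the definition of the thin case,

$$1/\widehat d_{\rm tr}(\lambda)=a(1+O(\theta)),\qquad|\operatorname{Im}a|\le2\theta|a|.\tag{21}$$

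Let $\varepsilon=\sqrt\theta\,\eta|a|$. This number depends only on the grid point, tends to zero, and is at least $\eta^2$. Partition the sample into blocks with $\varepsilon n\le|B|\le2\varepsilon n$, and fix a block $B$.

*Step 1: resolvent bounds.* Since $\operatorname{Im}R=\eta R^*R$, Lemma 8 and (21) give

$$\eta\|R\|_\circ^2\le Cn^{-1}\operatorname{Im}\operatorname{tr}(\Sigma R)\le C\theta|a|.$$

Equivalently, $\eta\|R\|_\circ\le C\theta^{1/4}\sqrt\varepsilon$.

The difference $R_B-R$ has rank at most $2\varepsilon n$ and norm at most $2/\eta$. So $\|R_B\|_\circ\le C\sqrt\varepsilon/\eta$, and $n^{-1}\operatorname{tr}(\Sigma(R_B-R))=O(\varepsilon/\eta)$. Note that $\varepsilon/\eta=\sqrt\theta|a|$. Lemma 7(b), applied to $R_B$ and to $R_B^*R_B$, gives

$$\|I+Y_BR_BY_B^\top-aI\|\le C\sqrt\theta|a|,\qquad\|R_BY_B^\top\|\le C\sqrt\varepsilon/\eta.\tag{22}$$

The Woodbury identity reads

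$$R_B-R=R_BY_B^\top(I+Y_BR_BY_B^\top)^{-1}Y_BR_B.$$

With (22), it improves the norm bound to $\|R_B-R\|\le C\sqrt\theta/\eta$. Using the rank bound again,

$$\eta\|R_B\|_\circ\le C\theta^{1/4}\sqrt\varepsilon.\tag{23}$$

*Step 2: an ellipsoid near the fit.* Let $T=\eta[\operatorname{Re}R_B,\ \operatorname{Im}R_B]\in\mathbb R^{p\times2p}$. Then $\|T\|\le1$ and $\|T\|_\circ=\eta\|R_B\|_\circ$. By Lemma 7(c) and (23), for all $\psi\in\mathbb R^{2p}$,

$$\big||B|^{-1}\|X_BT\psi\|^2-\mathbb E_0(x_0^\top T\psi)^2\big|\le C\theta^{1/4}\|\psi\|^2.\tag{24}$$

Use (17) with $\beta=\widehat\beta$, which is allowed by (1). The real and imaginary parts of $b_B^0-b_B$ both have the form $T\psi$ with $\|\psi\|\le2N$. By (8) and (24),

$$\|y_B-X_Bb_B\|\le C\sqrt{|B|}\,(N+\|b_B^0\|).$$

Now (17) and (22) give

$$\|\widehat\beta-b_B\|\le\frac{C\varepsilon}{\eta|a|}(N+\|b_B^0\|)=C\sqrt\theta\,(N+\|b_B^0\|).$$

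Also $\|b_B^0\|\le\|\widehat\beta-b_B\|+3N$, and so $\|b_B^0\|\le4N$. Put $b=\operatorname{Re}b_B$. Combining (17), (21) and (22) and taking real parts,

$$\|\widehat\beta-b\|\le C\sqrt\theta N,\qquad\big\|r_B/\widehat d_{\rm tr}(\lambda)-(y_B-X_Bb)\big\|\le C\sqrt{\theta|B|}\,N.\tag{25}$$

*Step 3: a uniform law of large numbers.* Write $e(x,y)=y-x^\top\operatorname{Re}b_B^0$. Then $(y-x^\top b)/N=f_1+f_2$, where

$$f_1=we,\qquad f_2=x^\top T\psi,\qquad|w|\le5/(1+\|b_B^0\|),\qquad\|\psi\|\le2.$$

Condition on the observations outside $B$, which fixes $e$ and $T$. Let $\varphi$ be bounded and Lipschitz. Symmetrization, the contraction inequality and McDiarmid's inequality show that, w.o.p.,

$$\sup_{w,\psi}\Big|\frac1{|B|}\sum_{i\in B}\varphi\big((f_1+f_2)(x_i,y_i)\big)-\mathbb E_0\varphi(f_1+f_2)\Big|\le C_\varphi\frac{1+\|T\|_F}{\sqrt{|B|}}+\eta.\tag{26}$$

The supremum is over all $w,\psi$ in the stated ranges, including $w=0$ and $\psi=0$. By (23), the right side tends to zero. Almost surely, this holds for all the functions $\cos(q\,\cdot)$ and $\sin(q\,\cdot)$ with $q$ rational.

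We claim that the $W_2$ distance between the empirical law of $f_1+f_2$ on $B$ and its population law tends to zero, uniformly in $\lambda$ and $B$. Take any sequence of choices of $\lambda$ and $B$. The population laws of $f_1$, $f_2$ and $f_1+f_2$ have bounded fourth moments, so they converge in $W_2$ along a subsequence.

By (8) and (24), the empirical second moments of $f_1$ and $f_2$ have the same limits as the population ones. The three empirical laws are therefore tight, and by (26) they have the same weak limits as the population laws. It follows that $f_1^2$ and $f_2^2$ are uniformly integrable under the empirical laws, and hence so is $(f_1+f_2)^2$. This proves the claim.

By the claim and (25), the empirical law of $r_B/\widehat d_{\rm tr}(\lambda)$ is within $o(N)$ of $P_\lambda$ in $W_2$, for every block. The estimator $\widehat P_\lambda$ is a mixture of these laws, and $W_2^2(\cdot,P_\lambda)$ is convex. Hence $W_2(\widehat P_\lambda,P_\lambda)=o(N)$.

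### B.2 The Bulk and Peak Cases

Let $\widehat c=|\omega_\lambda|/|\widehat d(\omega_\lambda)|^2$. We prove two statements. First, uniformly over $v$ in the range of $\Pi$,

$$v^\top\Sigma v=(\widehat c+o(1))\|v\|^2,\qquad\|\Sigma^{1/2}v\|_\infty+|\beta_*^\top v|=o(\|v\|).\tag{27}$$

Second,

$$\mathbb E_0\big(y_0-x_0^\top(I-\Pi)\widehat\beta\big)^2=o(N^2).\tag{28}$$

These suffice. Take $v=\Pi\widehat\beta/N$, so that $\|v\|\le1$. By (28), the error divided by $N$ is within $o(1)$ in $L^2$ of $-z_0^\top\Sigma^{1/2}v$. This sum has uniformly small coefficients by (27). Lyapunov's central limit theorem and the equality of second moments show that its law is within $o(1)$ of $\mathcal N(0,v^\top\Sigma v)$ in $W_2$. By (27) again, that law is within $o(1)$ of $\mathcal N(0,\widehat c\|v\|^2)$, which is (2) after rescaling.

Below, $u_k$ is an orthonormal eigenbasis of $YY^\top$ with eigenvalues $\mu_k$, now including zeros, and $\pi_k=(u_k^\top y)^2/n$. Thus

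$$\|\widehat\beta\|^2=\sum_{\mu_k>0}\frac{\mu_k\pi_k}{(\mu_k+\lambda)^2},\qquad\frac{y^\top Gy}n=\sum_k\frac{\pi_k}{\mu_k-\omega}.\tag{29}$$

**Bulk case.** Appendix B.3 shows that $|\lambda|>1/\theta$ is always thin. By the remark after (20), we may therefore assume $\theta^5\le-\lambda\le C$. Write $\omega=E+i\eta$ for the grid point. By (20),

$$c\theta^6\le|\operatorname{Im}d|\le E\operatorname{Im}m+\eta|m|.$$

With (14), this gives $\operatorname{Im}m\ge c\theta^6$. Also $s\ge\sqrt E$ and $\tau=\eta/(2s)$. Hence $\operatorname{Im}M_1=s\operatorname{Im}m+\tau\operatorname{Re}m\ge\theta^C$. We have

$$\|(I+m\Sigma)^{-1}\|\le\frac1{r_{\min}\operatorname{Im}m},\qquad D_1=\frac{\operatorname{Im}M_1}{|M_1|^2},\qquad D_2\succeq(\operatorname{Im}M_1)\Sigma.$$

So Lemma 9 applies with $K=\theta^{-C}$.

The eigenvalues in the window are positive and satisfy $|\sqrt{\mu_k}-s|\le|\mu_k-s^2|/s\le\eta^{1/5}$. Expand $v$ in the corresponding right singular vectors of $Y$, and let $u$ be the same combination of the left singular vectors. Then $\|u\|=\|v\|$, and $(u,v)$ satisfies the hypothesis of Lemma 9 with $\rho=\eta^{1/5}$.

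Apply that lemma with $w$ proportional to each column of $\Sigma^{1/2}$ and to $\beta_*$. Since $K^C\rho^{1/8}\to0$, and $\widehat c-|\omega|/|d|^2\to0$ by (20), we obtain (27).

For (28), take imaginary parts in (18):

$$\operatorname{Im}\frac{y^\top Gy}n\ge(\operatorname{Im}m)\big\{\sigma^2+\beta_*^\top\Sigma|I+m\Sigma|^{-2}\beta_*\big\}-\eta\ge\theta^C\,\mathbb Ey_0^2-\eta.$$

For an upper bound, split the sum in (29) at $\mu_k=E/2$ and use $|\mu_k+\lambda|\le\sqrt2|\mu_k-\omega|$:

$$\operatorname{Im}\frac{y^\top Gy}n=\eta\sum_k\frac{\pi_k}{|\mu_k-\omega|^2}\le\frac{4\eta}E\|\widehat\beta\|^2+\frac{4\eta}{E^2}\frac{\|y\|^2}n.$$

Therefore $\mathbb Ey_0^2\le\theta^{-C}\eta N^2$, and the same bound holds for $\|y\|^2/n$. By the definition of the window, $\|(I-\Pi)\widehat\beta\|^2\le C\delta^{-2}\|y\|^2/n$. The left side of (28) is thus at most $\theta^{-C}\eta^{1/2}N^2=o(N^2)$.

**Peak case.** Take $\omega=-\theta$, so that $s=0$ and $\tau=\sqrt\theta$. By (15), $M$ is $i$ times a positive matrix with eigenvalues in $[c,C]$. Also $|1-\gamma|/|\omega|\le1$. So Lemma 9 applies with $K=C$.

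For $v$ in the range of $\Pi$, we have $\|H(0,v)\|=\|Yv\|\le\sqrt{2\delta}\|v\|$. Lemma 9 with $\rho=\sqrt{2\delta}$ and the same vectors $w$, together with Lemma 8, gives (27).

By (15), there is a constant $C_0>1$ with

$$d(-C_0\theta)-d(-\theta)\ge c\sqrt\theta.\tag{30}$$

Let $f(x)=\sum_k\pi_kx/(\mu_k+x)$. At $\omega=-x$ we have $0\preceq m\Sigma(I+m\Sigma)^{-1}\preceq I$. So (18) gives $f(x)=\sigma^2d(-x)+O(\theta)$ for $x\in\{\theta,C_0\theta\}$. On the other hand, $|\mu_k+\lambda|\le\mu_k+\theta$, and so

$$f(C_0\theta)-f(\theta)=\sum_k\frac{(C_0-1)\theta\mu_k\pi_k}{(\mu_k+C_0\theta)(\mu_k+\theta)}\le C_0\theta\|\widehat\beta\|^2.$$

With (30), this yields $\sigma\le C\theta^{1/4}N$.

By (1),

$$(\widehat\Sigma+\lambda)(\beta_*-\widehat\beta)=\lambda\beta_*-Y^\top(y-X\beta_*)/\sqrt n.$$

Eigenvalues $\mu$ outside the window satisfy $\mu+\lambda>\delta$ and $\sqrt\mu/(\mu+\lambda)\le C\delta^{-1/2}$. Hence

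$$\|(I-\Pi)(\beta_*-\widehat\beta)\|\le C\theta^5/\delta+C(\sigma+\eta)\delta^{-1/2}\le C\theta^{1/8}N.$$

Moreover $\|\Pi\beta_*\|=o(1)$ by (27). The left side of (28) equals $\sigma^2+\|\Sigma^{1/2}(\beta_*-(I-\Pi)\widehat\beta)\|^2$, so it is $o(N^2)$.

### B.3 The Remaining Penalties

Suppose $|\lambda|\ge1/\theta$. Then $\|\widehat\beta_\lambda\|$, $\|L_\lambda\|$ and $|\widehat d(\omega_\lambda)-1|$ are $O(\theta)$, and $|\operatorname{Im}\widehat d(\omega_\lambda)|\le\eta$. So $\lambda$ is thin and nothing is trimmed. Both $P_\lambda$ and $\widehat P_\lambda$ are within $O(\theta)$ in $W_2$ of their values at $1/\theta$, which Appendix B.1 covers.

Suppose $|\lambda|<\theta^5$ and $|1-\gamma|>\theta$. By Lemma 7(a), $X$ has full rank and all nonzero eigenvalues are at least $c\theta^2$. Again nothing is trimmed. We compare with $\lambda'=\theta^5$, which Appendix B.1 covers. For nonzero $\mu_k$,

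$$(\mu_k+\lambda')/(\mu_k+\lambda)=1+O(\theta^3).\tag{31}$$

Thus $\|\widehat\beta_\lambda-\widehat\beta_{\lambda'}\|=O(\theta^3N)$.

If $\gamma>1$, the GCV residual vector is $Gy/(\operatorname{tr}G/n)$. By (31) it changes by a relative amount $O(\theta^3)$, and its norm at $\lambda'$ is $O(\sqrt nN)$ by Appendix B.1.

If $\gamma<1$, both denominators equal $1-\gamma+O(\theta^3)\ge\theta/2$. The numerators have norm $O(\sqrt n)$ and differ by $O(\theta^3\sqrt n)$. So the GCV residual vector changes by $O(\theta\sqrt n)$.

In either case $W_2(\widehat P_\lambda,P_\lambda)=o(N)$. This proves (4). ∎

## C PROOF OF THEOREM 1: KOLMOGOROV DISTANCE

**Lemma 10** (Anti-concentration). *Suppose Assumptions 1–3 hold. For every $\kappa\in(0,1)$ and $\bar\lambda<\infty$ there is $\rho>0$ with the following property. Almost surely, for all large $n$ and all $\lambda\in\mathcal R$ with $|\lambda|\le\bar\lambda$, every interval of length $2\rho N_\lambda$ has $P_\lambda$-mass less than $\kappa$.*

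*Proof.* Let $\mathcal T=\{(w,b):w\ge0,\ w+\|b\|=1\}$, and put $e=e(w,b)=wy_0-x_0^\top b$. On $\mathcal T$ we have $\mathbb Ee^4\le C$ and, by Assumption 3,

$$\mathbb Ee^2=w^2\sigma^2+\|\Sigma^{1/2}(w\beta_*-b)\|^2\ge c.$$

The Paley–Zygmund inequality gives $\mathbb P(e^2\ge c)\ge c$. Define

$$\Psi(w,b,\lambda)=X^\top(wy-Xb)/n-\lambda b.$$

By (1), $\Psi$ vanishes at $(1/N_\lambda,\widehat\beta_\lambda/N_\lambda,\lambda)$.

*Step 1: a small-ball bound.* We show that there is $c_1>0$ such that, for every fixed $(w,b)\in\mathcal T$ and $\lambda$,

$$\mathbb P(\|\Psi(w,b,\lambda)\|\le c_1)\le e^{-c_1n}.\tag{32}$$

Let $\xi=ex_0$ have characteristic function $\chi$, and let $\xi'=e'x_0'$ be an independent copy. With probability tending to one, $\|x_0\|^2$ and $\|x_0'\|^2$ are at least $r_{\min}p/2$, and $|x_0^\top x_0'|\le r_{\min}p/4$. In that event $\|\xi-\xi'\|^2\ge(e^2+e'^2)r_{\min}p/4$. So, for $g\sim\mathcal N(0,I_p)$,

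$$\mathbb E|\chi(g/\sqrt n)|^2=\mathbb E\exp\big(-\|\xi-\xi'\|^2/(2n)\big)\le1-c.$$

The map $g\mapsto|\chi(g/\sqrt n)|$ is $C/\sqrt n$-Lipschitz, because $\mathbb E|h^\top\xi|\le C\|h\|$ for all $h$. Gaussian concentration then gives $\mathbb E|\chi(g/\sqrt n)|^n\le2\exp(-cn)$. Since $\Psi+\lambda b$ is an average of $n$ independent copies of $\xi$,

$$\mathbb E\exp(-n\|\Psi\|^2/2)=\mathbb E\exp(i\sqrt n\,g^\top\Psi)\le\mathbb E|\chi(g/\sqrt n)|^n.$$

Markov's inequality proves (32).

*Step 2: few coefficient vectors produce an atom.* Let $\mathcal A$ be the set of $(w,b)\in\mathcal T$ for which some event of the form $\{|e(w,b)-t|\le\rho\}$ has probability at least $\kappa$. Choose one such event for each point of $\mathcal A$.

Split $\mathcal A$ into boundedly many parts, on each of which $w$ varies by at most $\rho^2$. In one part, take a maximal family of points whose events have pairwise intersections of probability below $\kappa^2/2$. For $j$ such points, let $S\ge j\kappa$ be the sum of the probabilities of their events. The Cauchy–Schwarz inequality for the sum of the indicators gives

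$$S^2\le S+j^2\kappa^2/2\le S+S^2/2.$$

So $j\le2/\kappa$.

By maximality, the event of any $(w,b)$ in this part meets the event of some member $(w',b')$ with probability at least $\kappa^2/2$. For small $\rho$, we have $\mathbb P(|(w-w')y_0|>\rho)\le\kappa^2/4$. With $v=\Sigma^{1/2}(b-b')$, the variable $z_0^\top v$ therefore lies in some interval of length $6\rho$ with probability at least $\kappa^2/4$.

At most $C/\rho^2$ coordinates of $v$ exceed $\rho$ in absolute value. Let $v'$ be $v$ with those coordinates set to zero. Condition on the corresponding entries of $z_0$ and apply the Berry–Esseen theorem. If $v'\ne0$, this gives $\kappa^2/4\le C\rho/\|v'\|$. In all cases $\|v'\|\le C\rho/\kappa^2$.

Thus $\Sigma^{1/2}b$ is within $C\rho/\kappa^2$ of one of boundedly many fixed vectors plus a bounded vector with at most $C/\rho^2$ nonzero entries. Consequently $\mathcal A$ has a deterministic $C\rho/\kappa^2$-net, contained in $\mathcal A$, whose size is polynomial in $n$.

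*Step 3: conclusion.* Apply (32) on the product of this net with a $\rho$-net of $[-\bar\lambda,\bar\lambda]$. Almost surely, for large $n$, we have $\|\Psi\|>c_1$ at all these points. Also, by (8) and Lemma 7(a), $\Psi$ is $C(1+\bar\lambda)$-Lipschitz on $\mathcal T\times[-\bar\lambda,\bar\lambda]$.

For small enough $\rho$, it follows that $\Psi$ has no zero on $\mathcal A\times[-\bar\lambda,\bar\lambda]$. Hence $(1/N_\lambda,\widehat\beta_\lambda/N_\lambda)\notin\mathcal A$, as claimed. ∎

An optimal coupling, Markov's inequality and Lemma 10 give

$$\sup_t|\widehat F_\lambda(t)-F_\lambda(t)|\le\kappa+\frac{W_2^2(\widehat P_\lambda,P_\lambda)}{\rho^2N_\lambda^2}.$$

Apply (4), and then let $\kappa\to0$ along a sequence. This proves (5). ∎

## D PROOFS OF THE REMAINING RESULTS

### D.1 Proof of Corollary 2

The peak case cannot occur on $\mathcal R_g$. Otherwise all nonzero eigenvalues would exceed $g/2$, giving $\widehat d(-C_0\theta)-\widehat d(-\theta)=O(\theta)$. This contradicts (30) and Lemma 8. By Appendix B, every $\lambda\in\mathcal R_g$ is therefore thin, with nothing trimmed. Since $N_\lambda$ is bounded on $\mathcal R_g$, (4) proves the claim for GCV.

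For LOOCV it suffices to show that $(1-[L_\lambda]_{ii})/\widehat d(-\lambda)\to1$, uniformly in $i$ and $\lambda$. Suppose first that $\theta^5\le|\lambda|\le1/\theta$. The Woodbury identity gives

$$(I-YRY^\top)_{BB}=(I+Y_BR_BY_B^\top)^{-1}.$$

By (22), its diagonal entries are $d(1+O(\sqrt\theta))$. Also $\|L_\lambda-YRY^\top\|\le C\eta\theta^{-10}=o(|d|)$, which proves the claim in this range.

For $|\lambda|>1/\theta$, use $\|L_\lambda\|=O(\theta)$. For $|\lambda|<\theta^5$, compare with $\lambda'=\theta^5$ using (31). If $\gamma>1$, the ratio is $G_{ii}/(\operatorname{tr}G/n)$, and it changes by a factor $1+O(\theta^3)$. If $\gamma<1$, its numerator and denominator change by $O(\theta^3)$, and the denominator is at least $\theta/2$.

The last assertion of the corollary follows from Lemma 7(a). ∎

### D.2 Proof of Proposition 3

Let $G=(XX^\top/n)^{-1}$. Let $\mu$ be the smallest eigenvalue of $XX^\top/n$, with unit eigenvector $u$. The Cauchy–Schwarz inequality gives

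$$[Gy]_i^2\le G_{ii}\,y^\top Gy=nG_{ii}\|\widehat\beta_0\|^2.$$

Since $\operatorname{tr}G\ge1/\mu$, the mean squared GCV residual is at most $n^2\mu\|\widehat\beta_0\|^2$. Since $G_{ii}\ge u_i^2/\mu$, the $i$th squared LOOCV residual is at most $n^2\mu\|\widehat\beta_0\|^2/(nu_i^2)$.

Up to sign, $u$ is uniform on the sphere. So the fraction of indices with $nu_i^2\ge1/100$ tends in probability to $\mathbb P(|\mathcal N(0,1)|\ge0.1)>0.9$.

By Lemma 12(b), the event $n^2\mu\le\epsilon^2/100$ has positive limiting probability. On this event, apart from a set of vanishing probability, both estimators give mass at least $0.9$ to the interval $[-\epsilon\|\widehat\beta_0\|,\epsilon\|\widehat\beta_0\|]$. For GCV this follows from Markov's inequality. The true law $P_0=\mathcal N(0,1+\|\widehat\beta_0\|^2)$ gives the interval mass at most $\epsilon$. ∎

### D.3 Proofs of Theorem 4 and Corollary 5

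The fourth moment of $P_\lambda$ is at most $CN_\lambda^4$. A family of laws with bounded fourth moments is relatively compact in $W_2$. The map $P\mapsto\int t\,dP$ is $W_2$-continuous when $t$ is continuous with quadratic growth. The first part of Theorem 4 follows from (4) by passing to subsequences.

For (6), apply the same argument to $t(u)=|u|^q$ after rescaling both laws by $N_\lambda$. Under Assumption 3, the rescaled true law has second moment at least $c$ and fourth moment at most $C$. Its $q$th absolute moment is therefore bounded below, and the ratio tends to one.

For Corollary 5, Lemma 10 shows that the largest atom of $P_\lambda$ tends to zero uniformly. By (5), so does the largest atom of $\widehat P_\lambda$. The interval thus has $\widehat P_\lambda$-mass $\alpha_2-\alpha_1+o(1)$, and (5) gives the same for its $P_\lambda$-mass. ∎

## E SUPPLEMENTARY RESULTS

Part (a) of the next lemma is the sharp matrix concentration theorem of Brailovskaya and van Handel (2024, Section 2.3). Part (b) combines their resolvent universality theorem (Section 2.2) with Theorem 2.8 of Bandeira et al. (2023).

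**Lemma 11** (Comparison with the free model). *Let $\mathcal X=A_0+\sum_j\xi_jA_j$, where the $A_j$ are deterministic self-adjoint $k\times k$ matrices and $k\ge2$. Let the $\xi_j$ be independent and real, with mean zero, variance one and $\|\xi_jA_j\|\le\bar R$. Put*

$$\bar\sigma^2=\Big\|\sum_{j\ge1}A_j^2\Big\|,\qquad\bar v^2=\sup_{\|T\|_F\le1}\sum_{j\ge1}|\operatorname{tr}(A_jT)|^2.$$

*Let $\mathcal X_{\rm free}=A_0\otimes1+\sum_jA_j\otimes s_j$, where $(s_j)$ is a free semicircular family with state $\phi$. The following hold with a universal constant $C$.*

*(a) For $t\ge0$, with probability at least $1-2ke^{-t}$, every eigenvalue of $\mathcal X$ is within*

$$C\big\{(\bar v\bar\sigma)^{1/2}(\log k)^{3/4}+\bar v\,t^{1/2}+\bar R^{1/3}\bar\sigma^{2/3}t^{2/3}+\bar Rt\big\}$$

*of the spectrum of $\mathcal X_{\rm free}$.*

*(b) For $\operatorname{Im}\zeta>0$,*

$$\big\|\mathbb E(\mathcal X-\zeta)^{-1}-(\mathrm{id}\otimes\phi)(\mathcal X_{\rm free}-\zeta)^{-1}\big\|\le\frac{\bar v^2\bar\sigma^2}{(\operatorname{Im}\zeta)^5}+C\,\frac{\bar R\bar\sigma^2+\bar R^3\log k}{(\operatorname{Im}\zeta)^4}.$$

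The two parts of the last lemma are from Silverstein (1995) and Edelman (1988), respectively.

**Lemma 12** (Classical facts).

*(a) There is a probability measure on $[0,\infty)$ whose Stieltjes transform $m(\omega)$ solves (12) for $\operatorname{Im}\omega>0$, and hence by continuity for $\omega<0$.*

*(b) If $X$ is an $n\times n$ standard Gaussian matrix and $\mu$ is the smallest eigenvalue of $XX^\top/n$, then $\mathbb P(n^2\mu\le x)\to1-e^{-x/2-\sqrt x}$ for every $x>0$.*
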